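# Descent of the Sinkhorn Step via Row Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sinkhorn Step of Le, Chalvatzaki, Biess and Peters is a gradient-free update that moves a batch of points toward polytope vertices according to an optimal transport plan. Their main theorem bounds the number of steps until each point has visited a location with small gradient. We show that the theorem is false as printed, and we give a short, self-contained proof of a corrected form. The proof replaces their linear programming and polytope geometry by one comparison with the diagonal plan and the triangle inequality. It uses an ordering of the vertices that the original proof invokes but the statement omits. With unique cheapest vertices, or with ties broken, it recovers the published bound for the orthoplex and improves it for the simplex. For the $d$-cube, the constant $1/\sqrt2$ must become $1/\sqrt d$. Averaging over tied vertices doubles the smoothness constant in the bound. A counterexample justifies each of the three corrections.

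## 1 Introduction

Trajectory optimization often has to proceed without gradients. For this setting, Le et al. [1] introduced the Sinkhorn Step. Each point of a batch evaluates the objective at the vertices of a small regular polytope around it, and an optimal transport (OT) problem turns these values into a move. Their Theorem 1 asserts that, on a smooth objective bounded below, every point reaches gradient norm at most $\epsilon$ within an explicit number of steps.

Their proof draws on the theory of positive spanning sets, the inradii of regular polytopes, the limit of entropic plans, Birkhoff's theorem and the fundamental theorem of linear programming. It also relies on a choice that is missing from the statement. The proof of their Lemma 2 asserts that the vertex evaluations can be permuted so that every point receives a cheapest vertex, and continues with that permutation.

Once this choice is written down, none of those tools is needed. Put a cheapest vertex of point $i$ in column $i$. The diagonal plan then pays the minimum in every row, so every optimal plan does too. What remains is a standard descent estimate from direct search. Appendix B discusses earlier work.

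This note makes two **contributions**. *(i)* We prove the corrected theorem from first principles, for all three polytopes and for every optimal plan (Section 3 and Appendix A). *(ii)* We show that the printed statement cannot be proved, by giving a counterexample for each place where ours departs from it (Section 4).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_d$ for the standard basis of $\mathbb R^d$, and $\langle W,C\rangle=\sum_{ij}W_{ij}C_{ij}$. A *plan* is a nonnegative $n\times n$ matrix whose rows and columns each sum to $1/n$. It is *optimal* for a cost matrix $C$ if it minimizes $\langle W,C\rangle$.

**Entropic plans.** Let $H(W)=-\sum_{ij}W_{ij}\log W_{ij}$. For $\lambda>0$, let $W_\lambda$ be the plan minimizing $\langle W,C\rangle-\lambda H(W)$. Since $0\le H\le\log n^2$, every plan $W$ satisfies
$$\langle W_\lambda,C\rangle\le\langle W,C\rangle+\lambda\log n^2 .$$
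Hence every limit point of $W_\lambda$ as $\lambda\to0$ is optimal. In fact, $W_\lambda$ converges to the optimal plan of largest entropy [2, Proposition 4.1]. The proof of Theorem 1 does not use this finer fact.

## 3 Sinkhorn Step with Ordered Vertices

### 3.1 Problem setting

We minimize $f:\mathbb R^d\to\mathbb R$ from $n$ starting points at once.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz with $L>0$, and $f\ge f_*$ for some $f_*\in\mathbb R$.

Integrating the gradient along the segment from $x$ to $y$ gives
$$\big|f(y)-f(x)-\langle\nabla f(x),y-x\rangle\big|\le\int_0^1Lt\,\|y-x\|^2\,dt=\frac L2\|y-x\|^2. \tag{1}$$

### 3.2 Update rule and main result

**Search directions.** Let $D^P$ be the vertex set of one of the following polytopes $P$. In each case the vertices are unit vectors that span $\mathbb R^d$ and sum to zero. The table also defines our constant $\mu_P$.

| $P$ | $D^P$ | $\mu_P$ | constant in [1] |
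|---|---|---|---|
| simplex | $d+1$ vectors with pairwise inner products $-1/d$ | $1/d$ | $1/\sqrt{d(d+1)}$ |
| orthoplex | $\pm e_1,\dots,\pm e_d$ | $1/\sqrt d$ | $1/\sqrt d$ |
| cube | $\{\pm1/\sqrt d\}^d$ | $1/\sqrt d$ | $1/\sqrt2$ |

As in the theorem of [1], the batch has $n=|D^P|$ points and both marginals are uniform.

**Definition 1 (Sinkhorn Step).** Given points $x^1,\dots,x^n$ and a stepsize $\alpha>0$, let $v_{i1},\dots,v_{in}$ be a listing of $D^P$ for each $i$. Form the costs $C_{ij}=f(x^i+\alpha v_{ij})$, compute a plan $W$ from $C$, and update
$$x^i\ \leftarrow\ x^i+\alpha\sum_j nW_{ij}\,v_{ij}. \tag{2}$$

**Assumption 2.** At every iteration, $W$ is optimal for $C$.

By Section 2, this covers the limit $\lambda\to0$ assumed in [1].

Definition 2 of [1] uses one listing for all points, whereas the proof there permutes the evaluations. We make that permutation explicit.

**Assumption 3.** At every iteration, point $i$ lists a cheapest vertex in position $i$, so that $C_{ii}=\min_jC_{ij}$.

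This places no restriction on $f$ or on the points. One swap per row enforces it, with no further evaluation of $f$.

It is also no stronger than what the proof in [1] uses, namely a plan supported on row minima. The support of any plan contains a permutation, by Birkhoff's theorem. Renumbering the columns moves that permutation to the diagonal and leaves the update unchanged. We need this observation only to compare the hypotheses.

**Theorem 1 (Main result).** *Let Assumptions 1–3 hold, let $\epsilon>0$ and $0<\mu\le\mu_P$, and let $x_0,x_1,\dots$ be the iterates of any one point of the batch. Put $\kappa=1$ if its row of $W$ has a single nonzero entry at every iteration, and $\kappa=2$ otherwise. If $0<\alpha<2\mu\epsilon/(\kappa L)$, then every integer $K\ge0$ with*
$$K\ \ge\ k(\epsilon):=\frac{f(x_0)-f_*}{\left(\mu\epsilon-\frac{\kappa L\alpha}{2}\right)\alpha}-1 \tag{3}$$
*satisfies $\min_{0\le k\le K}\|\nabla f(x_k)\|\le\epsilon$.*

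*We have $\kappa=1$ if the point's cheapest vertex is unique at every iteration. Moreover, the plan $I/n$ is always optimal, and using it gives $\kappa=1$ for all points, with or without ties.*

For $\kappa=1$, the stepsize range and the bound (3) are exactly the formulas of [1]. The constants of [1] are admissible values of $\mu$ for the simplex and the orthoplex in every dimension, and for the cube when $d\le2$.

## 4 Counterexamples

The printed theorem omits Assumption 3, takes $\mu=1/\sqrt2$ for the cube, and takes $\kappa=1$ even when the plan averages tied vertices. We examine these in turn. The conclusion *fails* for a point if, for some allowed $\epsilon$, $\alpha$ and $K$, its gradient norm exceeds $\epsilon$ at every $k\le K$.

### 4.1 A shared listing

If all points share one listing and start at the same location, then all plans cost the same. The entropic plan is then uniform, and no point ever moves. The failure persists for distinct starting points.

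**Proposition 1.** *Suppose that all points share one listing $v_1,\dots,v_n$. For every $P$, $d$ and $\mu>0$, the conclusion with $\kappa=1$ can fail for all points at once, with $f(x)=\|x\|^2/2$. This holds for any optimal plans, and for $W_\lambda$ with any $\lambda>0$.*

*Proof.* Let $s^i$ be the displacement in (2), so $\|s^i\|\le\alpha$. The column sums of $W$ give $\sum_is^i=\alpha\sum_jv_j=0$. Thus the centroid $\bar x$ of the batch never moves.

The uniform plan $U$ has the largest entropy, so each plan in the statement costs at most as much as $U$. Since $C_{ij}=\frac12\|x^i\|^2+\alpha\langle x^i,v_j\rangle+\frac12\alpha^2$,
$$\sum_i\langle x^i-\bar x,s^i\rangle=\sum_i\langle x^i,s^i\rangle=n\langle W-U,C\rangle\le0 .$$
Hence $V=\sum_i\|x^i-\bar x\|^2$ grows by at most $n\alpha^2$ per step.

Take $L=\epsilon=1$, $f_*=0$, $\alpha=\mu/(4n)$, and any starting batch with $\|\bar x\|=4$ and $V\le1$. Every starting value is at most $25/2$, and $\mu-\alpha/2\ge\mu/2$. So $K=\lfloor25/(\mu\alpha)\rfloor$ satisfies (3) for every point. Up to iteration $K$ we have $V\le1+25/4<9$, and therefore $\|\nabla f(x^i)\|=\|x^i\|>4-3=\epsilon$ for all $i$. ∎

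### 4.2 The cube constant

**Proposition 2.** *For the cube and any $\mu>1/\sqrt d$, there is an instance on which the conclusion with $\kappa=1$ fails for all listings and all plans. In particular, $\mu=1/\sqrt2$ is invalid for every $d\ge3$.*

*Proof.* Let $f(x)=\sqrt{1+\|x\|^2}$, with $L=f_*=1$. Choose $\epsilon<1$ and $\alpha>0$ such that $\gamma:=\mu\epsilon-\alpha/2>1/\sqrt d$. Start a point at $x_0=Re_1$ with $R>0$. Since $f(x_0)-f_*\le R$, the integer $K=\lfloor R/(\gamma\alpha)\rfloor$ satisfies (3).

A step changes the first coordinate by at most $\alpha/\sqrt d$, so
$$\|x_k\|\ge R\left(1-\frac1{\gamma\sqrt d}\right)\qquad(0\le k\le K).$$
As $\|\nabla f(x)\|\to1$ when $\|x\|\to\infty$, all these gradient norms exceed $\epsilon$ once $R$ is large. ∎

### 4.3 Averaged ties

**Proposition 3.** *Take the orthoplex with $d\ge2$ and the plan $\lim_{\lambda\to0}W_\lambda$. Even under Assumption 3, the conclusion can fail if $\kappa=2$ is replaced by any positive $\kappa<2\sqrt{1-1/d}$. In particular, it can fail with $\kappa=1$.*

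*Proof.* For $y=(y_1,\dots,y_d)$, let
$$f(y)=\varphi(y_1)+\frac12\sum_{j\ge2}y_j^2,\qquad \varphi(t)=\begin{cases}-t^2/2,&|t|\le1,\\ (|t|-2)^2/2-1,&|t|\ge1.\end{cases}$$
Assumption 1 holds with $L=1$ and $f_*=-1$. Choose $c\in(0,1)$ and $\epsilon$ with $\kappa\sqrt d/2<\epsilon<c\sqrt{d-1}$. Then $\alpha=1$ is an allowed stepsize for $\mu=1/\sqrt d$.

Start all points at $z=(0,c,\dots,c)$. The moves $\pm e_1$ change $f$ by $-\frac12$, and every other move changes it by $\frac12\pm c>-\frac12$. Let point $i$ list $e_1$ in position $i$ and $-e_1$ in position $i+1$ modulo $n$, so that Assumption 3 holds.

The optimal plans are those supported on these positions. They are $(tI+(1-t)S)/n$ for $0\le t\le1$, where $S$ is the cyclic shift matrix. Entropy is largest at $t=\frac12$, where the two moves cancel. All points therefore stay at $z$ forever, although $\|\nabla f(z)\|=c\sqrt{d-1}>\epsilon$. ∎

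**Limitations.** Proposition 3 uses one particular listing. It does not rule out a more elaborate listing rule that handles averaged ties better. The planner implemented in [1] uses independent random rotations, $\lambda>0$ and usually more points than vertices. Our results make no claim about that planner or its experimental performance.

## 5 Conclusions

Under the ordering that the original proof invokes, optimal transport selects only row minima, and the convergence bound follows from an elementary descent estimate. With a shared listing, the centroid is conserved and the bound is false. A guarantee for the randomly rotated planner would need a separate argument.

## Appendix A. Analysis & Proofs

First, some vertex always points downhill.

**Lemma 1.** *For every $a\in\mathbb R^d$ there is $v\in D^P$ with $\langle a,v\rangle\le-\mu_P\|a\|$.*

*Proof.* The minimum of $\langle a,v\rangle$ is $-\|a\|_\infty$ on the orthoplex and $-\|a\|_1/\sqrt d$ on the cube. Both are at most $-\|a\|/\sqrt d$.

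For the simplex, write $a=\sum_jc_jv_j$. Since $\sum_jv_j=0$, we may shift the coefficients so that the smallest one, $c_l$, is zero. The triangle inequality then gives $\langle a,v_l\rangle=-\frac1d\sum_jc_j\le-\frac1d\|a\|$. ∎

Next, an optimal plan uses only vertices that are at least as cheap as that one.

**Lemma 2 (Key lemma).** *Under Assumptions 1–3, the plan $I/n$ is optimal and $W$ is supported on row minima of $C$. With $\kappa$ as in Theorem 1, the successor $x^+$ of the point $x=x^i$ satisfies*
$$f(x^+)\le f(x)-\mu_P\alpha\|\nabla f(x)\|+\frac{\kappa L}{2}\alpha^2 .$$

*Proof.* The rows of $W$ sum to $1/n$ and $W$ is optimal, so
$$\sum_{l,j}W_{lj}(C_{lj}-C_{ll})=\langle W,C\rangle-\langle I/n,C\rangle\le0 .$$
Every term on the left is nonnegative, so every term vanishes. This proves the first assertion. By (1) and Lemma 1,
$$C_{ii}=\min_{v\in D^P}f(x+\alpha v)\le f(x)-\mu_P\alpha\|\nabla f(x)\|+\frac L2\alpha^2. \tag{4}$$
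If row $i$ of $W$ has a single nonzero entry, then $f(x^+)=C_{ii}$ and we are done.

Otherwise $x^+=\sum_jw_jy_j$, where $w_j=nW_{ij}$, $y_j=x+\alpha v_{ij}$, and $f(y_j)=C_{ii}$ whenever $w_j>0$. Apply (1) from $x^+$ to each $y_j$ and average with weights $w_j$. The linear terms cancel, leaving
$$f(x^+)\le C_{ii}+\frac L2\sum_jw_j\|y_j-x^+\|^2=C_{ii}+\frac L2\left(\alpha^2-\|x^+-x\|^2\right).$$
Together with (4), this gives the claim for $\kappa=2$. ∎

*Proof of Theorem 1.* Let $\delta=(\mu\epsilon-\kappa L\alpha/2)\alpha>0$. Suppose that $\|\nabla f(x_k)\|>\epsilon$ for all $k\le K$. By Lemma 2, each of these $K+1$ steps lowers $f$ by more than $\delta$. By (3),
$$f(x_{K+1})<f(x_0)-(K+1)\delta\le f_*,$$
which contradicts Assumption 1. The statements about $\kappa=1$ follow from the first assertion of Lemma 2. ∎

**Remark 1.** The stepsize $\alpha=\mu_P\epsilon/(\kappa L)$, with $\mu=\mu_P$, gives
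$$k(\epsilon)=\frac{2\kappa L\,(f(x_0)-f_*)}{\mu_P^2\epsilon^2}-1 .$$
This is $O(d^2/\epsilon^2)$ for the simplex and $O(d/\epsilon^2)$ for the orthoplex and the cube, whether or not ties are averaged. Lemma 1 is invariant under rotations, so Theorem 1 also holds when each point uses its own rotated polytope at each step, provided Assumption 3 is enforced.

## Appendix B. Related Works

**Direct search.** The closest argument is that of Bergou, Gorbunov and Richtárik [3, Lemma 3.5 and Theorem 4.2]. They bound the best trial value by the value in a downhill direction and sum the decreases, obtaining a bound of the form (3) for a randomized method. Inequality (4) and the final summation follow their proof; see also [4]. Comparing values matters here. The proof in [1] applies the inner product bound to the cheapest vertex itself, but that vertex can be orthogonal to the gradient, as in Proposition 3. The constant $\mu_P$ is the cosine measure [5]. Its values for the simplex and the orthoplex are known [6], and we claim no novelty for the constants in Lemma 1.

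**Optimal transport.** The update and the idea of permuting the evaluations are due to [1], and we know of no later proof of their theorem. Subtracting row minima is the classical reduction for assignment problems [7]. That the marginals determine the mean of a barycentric update is also standard; see [8, Section 3.2] for a recent use. PolyStep [9] relaxes the column constraint and proves a different stationarity bound, for a smoothed loss and with a bias term. That paper also observes that column coupling depends on the vertex labels and that opposite orthoplex vertices of equal cost cancel. Propositions 1 and 3 turn these effects into counterexamples to the theorem of [1].
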